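# Quasi-polynomial mixing time for $k$-subgraph sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest way to sample a connected $k$-node subgraph is a random walk that exchanges one node at a time. The known bounds on its mixing time are at least exponential in $k$, even on the square grid. We prove a bound for arbitrary graphs in which $k$ enters the exponent only through $\log k$ and through the overlap of independent samples. For graphs of bounded degree and diameter $D$ in which no node lies in too many subgraphs, the bound is $2^{O(D\log k)}$, and we construct graphs on which this is tight. We also show that the walk on polyominoes, and on lattice animals in any fixed dimension, mixes in $k^{O(\log k)}$ steps. On every vertex-transitive graph of degree $\Delta$ with at least $\Delta k^2$ nodes, the dependence on $k$ drops from $k!\,\Delta^k$ to $\Delta^{k^{o(1)}}$.

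## 1 Introduction

Random connected subgraphs are studied in two fields. In graph mining they describe the local structure of a network. In statistical physics they are called lattice animals, or polyominoes in the plane, and they model branched polymers. Both fields sample them with the same kind of Markov chain: remove one node, add another, and keep the subgraph connected [2, 21].

This paper asks how the mixing time of that chain grows with the subgraph size $k$. We build on Matsuno and Gionis [16], who used canonical paths to obtain the bound $\tilde O(k!\,\Delta^k(D+k)|V|)$ for a graph $G=(V,E)$ with maximum degree $\Delta$ and diameter $D$. They also observed much faster convergence in experiments. Bressan [3] later determined the worst-case dependence on the degrees, up to a factor $k^{O(k)}$ and logarithmic terms.

On graphs of bounded degree, these bounds exceed the number of $k$-subgraphs through a node. They therefore do not show that the walk does better than local enumeration. Some restriction on $G$ is needed to go further, because the sampling problem is hard when $k$ is part of the input [19].

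The congestion estimate in [16] allows a constant fraction of all canonical paths to cross a single transition. We choose the paths so that a state on a path determines both endpoints up to $O(\log k)$ missing connected pieces. We then glue these pieces into a single $k$-subgraph, which serves as an encoding.

We obtain the following results.

- We bound the mixing time for every graph and every $k$ (Theorem 3.6). For bounded degree, the bound is $2^{O(D\log k)}$ when no node lies in too large a fraction of the subgraphs (Corollary 3.7).
- We show that the walk on lattice animals in $\mathbb Z^d$ mixes in $(kd)^{O(\log k)}$ steps (Corollary 3.10). To our knowledge, no subexponential bound was known for any $d\ge2$.
- We prove a bound subexponential in $k$ for all vertex-transitive graphs with $|V|\ge\Delta k^2$. It is quasi-polynomial for abelian Cayley graphs and for bounded-degree expanders in this class (Theorem 3.9).
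- We show that Corollary 3.7 is tight (Theorem 3.11). Under its hypothesis, the worst-case mixing time on bounded-degree graphs of logarithmic diameter is quasi-polynomial and not polynomial.

Section 2 discusses earlier work. Section 3 contains the results and the central argument, and Section 4 concludes. The remaining proofs are in Appendix A.

## 2 Related work

Bressan et al. [4] bound the mixing time through conductance. Agostini et al. [1] and Bressan [3] relate it to the mixing time $t(G)$ of $G$. The bound in [3] is $t(G)\,k^{O(k)}(\Delta/\delta)^{k-1}\log|V|$, where $\delta$ is the minimum degree. It concerns the variant in which consecutive subgraphs must have a connected intersection. Our upper bounds hold with or without this requirement.

Markov chains for lattice animals go back at least to Stauffer [21]; see also [11]. For the related problem of self-avoiding walks, Randall and Sinclair [18] prove polynomial mixing under a conjecture on the number of such walks.

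Several ingredients of our proofs have earlier sources.

- Bounding congestion by a complementary state is due to Jerrum and Sinclair [12].
- Paths that dismantle one object while building another appear in the diameter lemma of [16]. Caraceni and Stauffer [7] use them to prove polynomial mixing for plane trees, where there is no self-avoidance and exact counts are available.
- Our gluing step generalizes Klarner's concatenation of polyominoes [13].
- Janse van Rensburg [10] and Bui [6] cut lattice trees and polyominoes $O(\log k)$ times to bound their number from below. Our ordering makes such cuts through the heavy-child rule of Sleator and Tarjan [20].
- Our lower bound uses the link between binary expansions and isoperimetry in complete binary trees [9, 17].

The only deep result we use is a structure theorem of Tessera and Tointon [22]. It is needed only for Theorem 3.9(c).

## 3 Subgraph sampling

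### 3.1 Terminology and problem definition

Let $G=(V,E)$ be finite and connected, with maximum degree $\Delta$ and diameter $D$. Let $2\le k<|V|$. We identify an induced subgraph with its node set. The connected sets of $m$ nodes are called $m$-subgraphs and form the set $V^{(m)}$. Put
$$z_m=\max_{v\in V}\,|\{A\in V^{(m)}: v\in A\}|.$$

Let $\lambda$ be the second-smallest eigenvalue of the Laplacian of $G$. Then $1/(D|V|)\le\lambda\le2\Delta$, and every $F:V\to\mathbb R$ with mean $\bar F$ satisfies
$$\sum_v(F(v)-\bar F)^2\le\lambda^{-1}\sum_{uv\in E}(F(u)-F(v))^2 .$$
The base of $\log$ is 2. Implicit constants are absolute unless stated otherwise.

The *$k$-state graph* $G^{(k)}=(V^{(k)},E^{(k)})$ joins two $k$-subgraphs when they share $k-1$ nodes. The algorithm MCMCSampling of [16] is the lazy Metropolis walk on $G^{(k)}$. It moves from $x$ to each neighbor $y$ with probability $1/(2\max\{\deg x,\deg y\})$, and otherwise stays at $x$. Its stationary distribution is uniform.

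**Problem 3.1 (Mixing time).** For $0<\varepsilon\le1/4$, bound the number $\tau(\varepsilon)$ of steps after which this walk, from any initial state, is within total variation distance $\varepsilon$ of uniform.

### 3.2 Overview

**Poincaré inequalities.** For $f:V^{(k)}\to\mathbb R$ with mean $\bar f$, let
$$\mathcal V(f)=\sum_x(f(x)-\bar f)^2,\qquad \mathcal E(f)=\sum_{xy\in E^{(k)}}(f(x)-f(y))^2 .$$
Suppose that $K\ge1$ and that $\mathcal V(f)\le K\mathcal E(f)$ for all $f$. Degrees in $G^{(k)}$ are at most $k^2\Delta$, so the spectral gap is at least $1/(2k^2\Delta K)$. A lazy reversible chain with $N$ states and uniform stationary distribution mixes within $\lceil\text{gap}^{-1}\ln(N/\varepsilon)\rceil$ steps [15, Chapter 12]. Hence
$$\tau(\varepsilon)=O\big(k^3\Delta K\ln(|V|/\varepsilon)\big).\tag{1}$$

**Compatible subgraphs.** A *contact* of two sets $A,B$ is a pair $(a,b)\in A\times B$ with $\operatorname{dist}(a,b)\le1$. Let $c(A,B)$ be the number of contacts. Given integers $r\ge1$ and $\omega\ge0$, we call $A$ and $B$ *$(r,\omega)$-compatible* if
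$$\operatorname{dist}(A,B)\le r\quad\text{and}\quad c(A,B)\le\omega .$$
Let $\mathcal N(f)$ be the sum of $(f(x)-f(y))^2$ over all ordered compatible pairs of $k$-subgraphs.

**Gluing property.** Let $0<\theta\le1$. We say that $G$ has the *$(r,\omega,\theta)$-gluing property* if, for all $a,b\le k$, every $A\in V^{(a)}$ is compatible with at least $\theta z_b$ members of $V^{(b)}$. In that case we write
$$M=k^{\omega+1}\Delta^r/\theta .$$

Section 3.3 bounds $\mathcal N$ by $\mathcal E$ under the gluing property. Each application then verifies this property and bounds $\mathcal V$ by $\mathcal N$.

### 3.3 Canonical paths between compatible subgraphs

We need three lemmas. The first gives the order in which a subgraph is built or dismantled.

**Lemma 3.2 (Ordering).** *Let $x\in V^{(k)}$, $x_1\in x$ and $t=\lfloor\log k\rfloor+1$. There is an ordering $x_1,\dots,x_k$ of $x$ such that every prefix $X=\{x_1,\dots,x_i\}$ has the following properties.*

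1. *$X$ is connected.*
2. *There are connected sets $T_1,\dots,T_t$, each with exactly one node in $X$, such that $x\setminus X$ is the disjoint union of the sets $T_s\setminus X$.*

The second recovers two subgraphs from their union.

**Lemma 3.3 (Separation).** *Let $W\subseteq V$ with $|W|\le2k$, and let $a,b\in W$. There are at most $(4k^2+1)^\omega$ pairs of connected sets $A\ni a$ and $B\ni b$ with $A\cup B=W$ and $c(A,B)\le\omega$.*

The third compares a collection of pieces with a single $k$-subgraph.

**Lemma 3.4 (Gluing).** *Assume the $(r,\omega,\theta)$-gluing property. Let $t\ge1$, and let $m_1,\dots,m_t\in\{1,\dots,k\}$ satisfy*
$$k-2-\omega\le\sum_s(m_s-1)\le k-1+r .$$
*Then $\prod_s z_{m_s}\le M^{O(t)}z_k$.*

**Theorem 3.5 (Congestion).** *If $G$ has the $(r,\omega,\theta)$-gluing property, then every $f$ satisfies*
$$\mathcal N(f)\le M^{O(\log k)}\,z_k\,\mathcal E(f).$$

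*Proof.* Let $x,y\in V^{(k)}$ be compatible. Fix a shortest path $x_1,p_1,\dots,p_q,y_1$ in $G$ from $x$ to $y$. Then $q\le r-1$, and no $p_i$ lies in $x\cup y$. If $x$ and $y$ intersect, we take $q=0$ and $x_1=y_1$. Order $x$ and $y$ by Lemma 3.2 and form the list
$$x_k,\dots,x_1,\;p_1,\dots,p_q,\;y_1,\dots,y_k .$$
A *window* is a nonempty interval $[\alpha,\beta]$ of positions with $\alpha\le k+q+1$ and $\beta\ge k$. The nodes of a window form a connected set that meets the chosen shortest path.

**The path.** Start from the window $[1,k]$, whose node set is $x$. While the node set differs from $y$, do the following.

1. Increase $\alpha$ until the window has $k-1$ distinct nodes.
2. Increase $\beta$ until it has $k$ distinct nodes again.

Step 1 ends with $\alpha\le k+q+1$, because the window contains a node outside $y$, and such nodes occur only in positions up to $k+q$. Step 2 succeeds because $[\alpha,2k+q]$ contains all of $y$. After erasing loops, we obtain a path from $x$ to $y$ in $G^{(k)}$ of length at most $k+r$. Consecutive states on it have a connected intersection.

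**The load.** Fix a state $u$. We count the pairs $(x,y)$ whose path visits $u$.

The shortest path from $x_1$ to $y_1$ meets $u$, so there are at most $k(r+1)^2\Delta^r$ choices for it. Consider the window that gives $u$. Let $X$ be the shortest nonempty prefix of $x$ that contains the $x$-entries of this window, and define $Y$ in the same way. Then
$$X\cup Y=(u\setminus\{p_1,\dots,p_q\})\cup\{x_1,y_1\},\qquad c(X,Y)\le\omega .$$
By Lemma 3.3, there are $M^{O(1)}$ choices for $(X,Y)$. Also, $k-r+1\le|X|+|Y|\le k+2+\omega$.

By Lemma 3.2, the pair $(x,y)$ is determined by $(X,Y)$ together with $2t$ connected sets, where $t=\lfloor\log k\rfloor+1$. There are at most $k^{4t}$ choices for their attachment nodes and their sizes $m_s$. Given these, there are at most $\prod_s z_{m_s}$ choices for the sets. Since $\sum_s(m_s-1)=2k-|X|-|Y|$, Lemma 3.4 bounds this product by $M^{O(\log k)}z_k$.

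Thus at most $M^{O(\log k)}z_k$ paths visit any state. Applying the Cauchy–Schwarz inequality along each path and summing proves the theorem. ∎

### 3.4 Analysis for arbitrary graphs

Fix an integer $r\ge1$. Let $\mathcal B_m(v)$ be the set of $m$-subgraphs within distance $r$ of the node $v$, and define
$$\eta_r=\max_{m\le k,\;v\in V}\frac{z_m}{|\mathcal B_m(v)|}.$$
A uniform member of $\mathcal B_m(v)$ contains any given node with probability at most $\eta_r$. Its expected number of contacts with a fixed $k$-subgraph is therefore at most $(\Delta+1)k\eta_r$.

**Theorem 3.6 (Mixing time on arbitrary graphs).** *For every connected graph $G$, every $2\le k<|V|$ and every $r\ge1$,*
$$\tau(\varepsilon)\le\big(k^{1+\Delta k\eta_r}\,\Delta^r\big)^{O(\log k)}\,\lambda^{-1}\ln(|V|/\varepsilon).$$

Call $G$ *$k$-spread* if, for every $m\le k$, no node lies in more than a fraction $1/(\Delta k)$ of the $m$-subgraphs. This says exactly that $\eta_D\le1/(\Delta k)$. Since $k<|V|\le\Delta^{D+1}$, taking $r=D$ gives the following.

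**Corollary 3.7 (Mixing time on spread graphs).** *If $G$ is $k$-spread, then $\tau(\varepsilon)\le\Delta^{O(D\log k)}\ln(1/\varepsilon)$. For bounded degree and $D=O(\log|V|)$, this is $|V|^{O(\log k)}\ln(1/\varepsilon)$.*

The corollary assumes neither symmetry nor expansion.

### 3.5 Analysis for lattices and vertex-transitive graphs

On a lattice, Theorem 3.6 needs $r$ to be a power of $k$. We do better by sliding one subgraph towards the other until they nearly touch. The following definition describes when such sliding is possible.

Let $\rho\ge1$ be an integer and let $\kappa\ge1$. A *$(\rho,\kappa)$-sliding series* consists of a transitive group $\Gamma$ of automorphisms of $G$ and normal subgroups $\Gamma=N_0\ge N_1\ge\dots\ge N_J=H$ of $\Gamma$ such that:

1. every $H$-orbit has diameter at most $\rho$ in $G$;
2. $|\Gamma/H|\le\kappa|V|$;
3. for $l<J$, the group $N_l$ is generated by $S_l=\{s\in N_l:\operatorname{dist}(sv,N_{l+1}v)\le\rho\text{ for all }v\}$.

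Put $\gamma=\Delta k^2/|V|$.

**Lemma 3.8 (Sliding).** *If $G$ has a $(\rho,\kappa)$-sliding series, then*
$$\tau(\varepsilon)\le\big(\kappa k^{1+\gamma}\Delta^\rho\big)^{O(\log k)}L^2\ln(|V|/\varepsilon),\qquad L=\kappa|V|.$$
*For a Cayley graph of an abelian group, the bound holds with $\rho=\kappa=1$ and $L=D$.*

A vertex-transitive graph either grows quickly, in which case Theorem 3.6 applies, or has a sliding series with small parameters. This gives the next theorem.

**Theorem 3.9 (Mixing time on vertex-transitive graphs).** *Let $G$ be vertex-transitive.*

*(a) If $G$ is a Cayley graph of an abelian group, then*
$$\tau(\varepsilon)\le(k^{1+\gamma}\Delta)^{O(\log k)}D^2\ln(|V|/\varepsilon).$$

*(b) If balls of radius $r$ have at least $\Delta k^2$ nodes, then*
$$\tau(\varepsilon)\le(k\Delta^r)^{O(\log k)}\lambda^{-1}\ln(|V|/\varepsilon).$$

*(c) For every $\xi>0$ there is a constant $C_\xi$, independent of $G$ and $k$, such that*
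$$\tau(\varepsilon)\le\big(k^{\gamma}\Delta^{k^\xi}\big)^{C_\xi\log k}\,|V|^2\ln(|V|/\varepsilon).$$

For bounded-degree expanders with $|V|\ge\Delta k^2$, part (b) applies with $r=O(\log k)$.

The walk is also defined on the infinite lattice $\mathbb Z^d$. Modulo translations it is a finite chain, whose states are the fixed site animals with $k$ cells.

**Corollary 3.10 (Mixing time for lattice animals).** *For all $d,k\ge2$, the walk on $k$-cell animals of $\mathbb Z^d$ modulo translations has mixing time at most $(kd)^{O(\log k)}\ln(1/\varepsilon)$.*

### 3.6 A matching lower bound

The factor $\log k$ in our exponents counts the unfinished pieces along a canonical path. On some graphs the walk must pass through states with that many defects, and each defect costs a factor exponential in $D$.

**Theorem 3.11 (Lower bound).** *Let $h$ be a sufficiently large even integer, and let $\ell$ be an integer with $2h\le\ell\le2^h$. There are an integer $k=\Theta(2^h\ell)$ and a $k$-spread graph with $\Delta=O(1)$, $|V|=\Theta(k^3)$ and $D=\Theta(\ell)$ on which*
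$$\tau(1/4)=2^{\Omega(D\log k)}.$$
*For $\ell=2h$, the diameter is logarithmic and $\tau(1/4)=|V|^{\Theta(\log|V|)}$.*

The lower bound applies to every chain that moves along $E^{(k)}$ and has uniform stationary distribution.

### 3.7 Computational cost comparison

One step of the walk takes time polynomial in $k$ and $\Delta$. It reads only adjacency lists, so the automorphisms used in the analysis need not be known. Table 1 compares the bounds on the number of steps.

**Table 1.** Mixing times for constant $\Delta$ and $|V|\ge\Delta k^2$, without logarithmic factors.

| Graphs | Bound | Source |
|---|---|---|
| All | $k!\,\Delta^k(D+k)\lvert V\rvert$ | [16] |
| All | $k^{O(k)}\,t(G)$ | [3] |
| $k$-spread | $2^{O(D\log k)}$, tight | Corollary 3.7, Theorem 3.11 |
| Abelian Cayley | $k^{O(\log k)}D^2$ | Theorem 3.9(a) |
| Vertex-transitive expanders | $k^{O(\log k)}$ | Theorem 3.9(b) |
| Vertex-transitive | $2^{k^{o(1)}}\lvert V\rvert^2$ | Theorem 3.9(c) |

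Inequality (1) also holds for the lazy simple random walk on $G^{(k)}$, since degrees lie between $1$ and $k^2\Delta$. Our upper bounds, with $k-1$ in place of $k$, therefore cover the walk inside PSRW [23].

The new bounds are meant for growing $k$. For small $k$, or for graphs dominated by a few hubs, the earlier bounds remain better.

## 4 Conclusion

We have shown that the basic $k$-subgraph walk mixes in time quasi-polynomial in $k$ on lattices, and subexponential in $k$ on all large vertex-transitive graphs. For spread graphs of bounded degree, we have given an upper bound and examples that match it up to a constant in the exponent.

We expect polynomial mixing on $\mathbb Z^d$, but we have not proved it. Theorem 3.11 shows that it cannot follow from the gluing property with polynomial $M$ alone. We also leave open whether the bound in Theorem 3.9(c) can be made quasi-polynomial.

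## References

1. M. Agostini, M. Bressan, S. Haddadan. Mixing time bounds for graphlet random walks. *Inform. Process. Lett.* 152, 2019.
2. M. Bhuiyan, M. Rahman, M. Rahman, M. Al Hasan. GUISE: Uniform sampling of graphlets for large graph analysis. *ICDM*, 2012.
3. M. Bressan. Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102; short version in *STOC*, 2021.
4. M. Bressan, F. Chierichetti, R. Kumar, S. Leucci, A. Panconesi. Motif counting beyond five nodes. *ACM TKDD* 12, 2018.
5. E. Breuillard, B. Green, T. Tao. The structure of approximate groups. *Publ. Math. IHÉS* 116, 2012.
6. V. Bui. An asymptotic lower bound on the number of polyominoes. arXiv:2211.14909.
7. A. Caraceni, A. Stauffer. Polynomial mixing time of edge flips on quadrangulations. arXiv:1809.05092.
8. M. Hall. *The Theory of Groups*. Macmillan, 1959.
9. P. Hrubeš, A. Yehudayoff. On isoperimetric profiles and computational complexity. *ICALP*, 2016.
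10. E. J. Janse van Rensburg. On the number of trees in $\mathbb Z^d$. *J. Phys. A* 25, 1992.
11. E. J. Janse van Rensburg, N. Madras. Metropolis Monte Carlo simulation of lattice animals. *J. Phys. A* 30, 1997.
12. M. Jerrum, A. Sinclair. Approximating the permanent. *SIAM J. Comput.* 18, 1989.
13. D. Klarner. Cell growth problems. *Canad. J. Math.* 19, 1967.
14. F. T. Leighton. *Introduction to Parallel Algorithms and Architectures*. Morgan Kaufmann, 1992.
15. D. Levin, Y. Peres. *Markov Chains and Mixing Times*, 2nd ed. AMS, 2017.
16. R. Matsuno, A. Gionis. Improved mixing time for $k$-subgraph sampling. *SDM*, 2020; arXiv:2001.09453.
17. Y. Otachi, K. Yamazaki. A lower bound for the vertex boundary-width of complete $k$-ary trees. *Discrete Math.* 308, 2008.
18. D. Randall, A. Sinclair. Self-testing algorithms for self-avoiding walks. *J. Math. Phys.* 41, 2000.
19. A. Read-McFarland, D. Štefankovič. The hardness of sampling connected subgraphs. *LATIN*, 2020.
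20. D. Sleator, R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.* 26, 1983.
21. D. Stauffer. Monte Carlo study of density profile, radius, and perimeter for percolation clusters and lattice animals. *Phys. Rev. Lett.* 41, 1978.
22. R. Tessera, M. Tointon. A finitary structure theorem for vertex-transitive graphs of polynomial growth. *Combinatorica* 41, 2021; arXiv:1908.06044.
23. P. Wang, J. Lui, B. Ribeiro, D. Towsley, J. Zhao, X. Guan. Efficiently estimating motif statistics of large networks. *ACM TKDD* 9, 2014.

## Appendix A: Proofs

### A.1 Lemma 3.2: Ordering

Root a spanning tree of $x$ at $x_1$. List its nodes in preorder, always visiting a child with the largest subtree last. Every prefix $X=\{x_1,\dots,x_i\}$ is then connected.

The nodes outside $X$ form whole subtrees, whose parents lie on the tree path from $x_1$ to $x_i$. For each such parent, form one set $T_s$ from the parent and its unlisted subtrees.

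Consider such a parent other than $x_i$. The tree path leaves it through a child that is not last, so the subtree size at least halves. This happens at most $\log k$ times. Hence there are at most $t$ sets, and we pad the list with copies of $\{x_1\}$. ∎

### A.2 Lemma 3.3: Separation

There are at most $(4k^2+1)^\omega$ choices for the set $K\subseteq W\times W$ of contacts. We show that $K$ determines $A$.

Let $u\in A$, and let $w\in W$ be a neighbor of $u$. If $(u,w)\notin K$, then $w\notin B$, so $w\in A$. If $(u,w)\in K$, then $w\in B$, and $w\in A$ exactly when $(w,w)\in K$. Since $A$ is connected, we recover it by exploring from $a$. The argument for $B$ is symmetric. ∎

### A.3 Lemma 3.4: Gluing

**Changing the size.** We claim that
$$z_{m-1}\le k\,z_m\quad(2\le m\le k),\qquad z_{m+j}\le m\,\Delta^{4j}z_m\quad(m,j\ge1).\tag{2}$$

For the first inequality, extend each $(m-1)$-subgraph containing a node $v$ by one neighbor. Each $m$-subgraph arises at most $m$ times.

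For the second, let $v\in A\in V^{(m+j)}$, and root a spanning tree of $A$ at $v$. Let $w$ be a deepest node with at least $j$ proper descendants. Each child subtree of $w$ has at most $j$ nodes, so some of these subtrees have total size between $j$ and $2j-1$. Together with $w$ they form a connected set $T$.

Delete $j$ nodes of $T\setminus\{w\}$, leaves first. What remains of $A$ is an $m$-subgraph $A'$ that contains $v$ and $w$, and $A=A'\cup T$. The set $T$ is the range of a walk of length $4j$ from $w$. Counting the choices of $A'$, $w$ and $T$ gives (2).

**Gluing two pieces.** We claim that
$$z_az_b\le M^{O(1)}z_{a+b-1}\qquad(a+b-1\le k).\tag{3}$$

Let $v$ attain $z_a$. There are at least $\theta z_az_b$ compatible pairs $(A,B)$ with $v\in A\in V^{(a)}$ and $B\in V^{(b)}$. Map each pair to the union $U$ of $A$, $B$ and a shortest path between them. The set $U$ is connected and contains $v$, and its size lies between $a+b-\omega$ and $a+b+r-1$. By (2), there are at most $M^{O(1)}z_{a+b-1}$ such sets.

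Given $U$, there are at most $(k+r)(r+1)^2\Delta^r$ choices for the path. Deleting its interior leaves $A\cup B$. By Lemma 3.3, each $U$ therefore has $M^{O(1)}$ preimages. This proves (3).

**Gluing all pieces.** We first arrange that $\sum_s(m_s-1)=k-1$.

- If the sum is larger, decrease some of the sizes. By (2), this costs a factor of at most $k^t\Delta^{4r}$.
- If the sum is smaller, increase $m_1$, which remains at most $k$. This costs a factor of at most $k^{\omega+1}$.

Now apply (3) a total of $t-1$ times. ∎

### A.4 Theorem 3.6: Mixing time on arbitrary graphs

Write $\eta=\eta_r$ and $\omega=\lfloor4(\Delta+1)k\eta\rfloor$. We use $(2r+1,\omega)$-compatibility.

Suppose that $|A|\le k$ and $\operatorname{dist}(v,A)\le r+1$. By Markov's inequality, at least three quarters of $\mathcal B_m(v)$ is compatible with $A$, for every $m\le k$. Since $|\mathcal B_m(v)|\ge z_m/\eta$, the gluing property holds with $\theta=\min\{1,1/(2\eta)\}$. Moreover,
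$$\eta\le M=(k^{1+\Delta k\eta}\Delta^r)^{O(1)} .$$

Let $\phi(x)$ be the sum of $(f(x)-f(w))^2$ over all $w\in V^{(k)}$ compatible with $x$. Then $\sum_x\phi(x)=\mathcal N(f)$.

Suppose that $x,y\in V^{(k)}$ are both within distance $r+1$ of a node $v$. At least half of $\mathcal B_k(v)$ is compatible with both. Averaging the inequality $(f(x)-f(y))^2\le2(f(x)-f(w))^2+2(f(y)-f(w))^2$ over these $w$ gives
$$(f(x)-f(y))^2\le\frac{4\eta}{z_k}\big(\phi(x)+\phi(y)\big).\tag{4}$$

For each node $v$, let $x_v$ minimize $\phi$ on $\mathcal B_k(v)$, and put $F(v)=f(x_v)$. Each state lies in at most $k\Delta^{r+1}$ of the sets $\mathcal B_k(v)$. Hence
$$\Phi:=\sum_v\phi(x_v)\le\eta k\Delta^{r+1}\,\mathcal N(f)/z_k .$$

Choose a node $v(x)$ in each state $x$. Each node is chosen at most $z_k$ times. Apply (4) to the pairs $(x,x_{v(x)})$, and to the pairs $(x_u,x_v)$ with $uv\in E$. This gives
$$\begin{aligned}
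\mathcal V(f)&\le2\sum_x\big(f(x)-F(v(x))\big)^2+2z_k\sum_v(F(v)-\bar F)^2\\
&\le\frac{8\eta}{z_k}\big(\mathcal N(f)+z_k\Phi\big)+\frac{8\eta\Delta}{\lambda}\,\Phi\\
&\le M^{O(1)}\,\frac{\mathcal N(f)}{\lambda z_k},
\end{aligned}$$
where the last step uses $\lambda\le2\Delta$. Theorem 3.5 and (1) complete the proof. ∎

### A.5 Lemma 3.8: Sliding

Let $\mu=(\Delta+1)k^2/|V|$ and $\omega=\lfloor12\mu\rfloor$. We use $(5\rho+1,\omega)$-compatibility. Fix connected sets $A$ and $B$ with at most $k$ nodes each. For $g\in\Gamma$, put
$$d_i(g)=\operatorname{dist}(A,N_igB).$$

Call $g$ *crowded* if the mean of $c(A,hgB)$ over $h\in H$ exceeds $3\mu$. By transitivity, the mean of $c(A,gB)$ over $\Gamma$ is at most $\mu$. So at most a third of $\Gamma$ is crowded. A crowded $g$ has $d_i(g)\le1$ for all $i$.

Call $g$ *good* if it is not crowded and $d_J(g)\le4\rho+1$. This depends only on the coset $Hg$. If $g$ is good, then $hgB$ is compatible with $A$ for at least three quarters of all $h\in H$, by Markov's inequality and the bound on the $H$-orbits.

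**Step 1: an intermediate-value property.** *Let $j\le i$, let $C$ be a coset of $N_j$, and let $Z\subseteq\Gamma$ be a set on which $d_i\le t$. If $C\not\subseteq Z$ and $\min_Cd_i\le t$, then some $g\in C\setminus Z$ has $d_i(g)\le t+\rho$.*

If $d_i$ takes a value in $(t,t+\rho]$ on $C$, we are done. Suppose it does not, and let $W=\{g\in C:d_i(g)\le t\}$. It suffices to show that $W=C$.

The set $W$ is nonempty and invariant under left multiplication by $N_i$. Assume that it is invariant under $N_{l+1}$, where $j\le l<i$. Let $g\in W$ and $s\in S_l$. Choose $n\in N_i$ and $v\in ngB$ with $\operatorname{dist}(A,v)\le t$. Then choose $n'\in N_{l+1}$ with $\operatorname{dist}(n'sv,v)\le\rho$.

The element $g'=n'sng$ lies in $C$ and has $d_i(g')\le t+\rho$, so $g'\in W$. By normality, $g'\in N_{l+1}sg$, and hence $sg\in W$. Since $S_l$ generates the finite group $N_l$, the set $W$ is invariant under $N_l$. Downward induction gives $W=C$.

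**Step 2: generation.** *The set $Y=\{g_2g_1^{-1}:g_1,g_2\text{ good}\}$ contains $H$ and generates $\Gamma$.*

By transitivity, each $d_i$ has minimum $0$ on $\Gamma$. Apply Step 1 with $C=\Gamma$, $i=J$, $t=1$, and $Z$ the set of crowded elements. This gives a good element, so $H\subseteq Y$.

Now let $s\in S_l$. Every point of either of the orbits $N_{l+1}v$ and $N_{l+1}sv$ is within distance $\rho$ of the other orbit. Therefore $|d_{l+1}(sg)-d_{l+1}(g)|\le\rho$ for all $g$.

Let $Z$ be the set of $g$ such that $g$ or $sg$ is crowded. Then $Z\ne\Gamma$, and $d_{l+1}\le\rho+1$ on $Z$. Step 1 gives $g\notin Z$ with $d_{l+1}(g)\le2\rho+1$, and hence $d_{l+1}(sg)\le3\rho+1$.

Each of the cosets $N_{l+1}g$ and $N_{l+1}sg$ thus contains an uncrowded element, and also an element with $d_J\le3\rho+1$. By Step 1 with $i=J$, each contains a good element. So $Y$ meets $N_{l+1}s$. Downward induction on $l$ shows that $Y$ generates $\Gamma$.

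Since $Y$ is a union of $H$-cosets, every element of $\Gamma$ is a nonempty product of at most $L=\kappa|V|$ members of $Y$.

For an abelian Cayley graph, take $\Gamma$ to be the group of translations, with $J=1$ and $H=\{1\}$. Then $S_0$, and hence $Y$, contains the Cayley generators. So $L=D$ suffices.

**Step 3: the gluing property.** For every $B\in V^{(b)}$, a fraction at least $3/(4\kappa|V|)$ of all $g\in\Gamma$ make $gB$ compatible with $A$. Average over $B$ and use $|V^{(b)}|=|V|z_b/b$. This gives the gluing property with $\theta=1/(2\kappa k)$.

**Step 4: the variance.** For $A,B\in V^{(k)}$, define
$$\delta(A,B)^2=\mathbb E\big(f(ahA)-f(ah'B)\big)^2,$$
where $a\in\Gamma$ and $h,h'\in H$ are uniform and independent. The function $\delta$ is symmetric and satisfies the triangle inequality. By normality, $\delta(gA,gB)=\delta(A,B)$.

Fix $A$ and $B$, and let $\delta^*$ be the maximum of $\delta(A,gB)$ over good $g$. For good $g_1,g_2$,
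$$\delta(A,g_2g_1^{-1}A)\le\delta(A,g_2B)+\delta(g_1B,A)\le2\delta^*.$$
By Step 2, $\delta(A,aA)\le2L\delta^*$ for all $a\in\Gamma$. For any good $g$, we conclude that
$$\delta(A,B)\le\delta(A,g^{-1}A)+\delta(A,gB)\le3L\delta^*.\tag{5}$$

To bound $\delta^*$, fix a good $g$ and an element $a\in\Gamma$. Put $\alpha(h)=f(ahA)$ and $\beta(h')=f(ah'gB)$. Let $\chi(h,h')$ indicate that $hA$ and $h'gB$ are compatible. Every row and every column of $\chi$ has density at least $3/4$.

For any $h,h'$ and independent uniform $h_1,h_2$, we therefore have $\chi(h,h_1)=\chi(h_2,h_1)=\chi(h_2,h')=1$ with probability at least $1/4$. The Cauchy–Schwarz inequality along these three pairs gives
$$\mathbb E(\alpha-\beta)^2\le36\,\mathbb E\big[\chi\,(\alpha-\beta)^2\big].$$

Now let $a$ be uniform. The pair $(ah,ah'g)$ is uniform on a subset of $\Gamma^2$ of density at least $1/(\kappa|V|)$. Hence
$$\delta^{*2}\le36\kappa|V|\;\mathbb E_{a,b\in\Gamma}\Big[\mathbf 1\{aA,bB\text{ compatible}\}\big(f(aA)-f(bB)\big)^2\Big].$$

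Insert this bound into (5) and average over uniform $A,B\in V^{(k)}$. We obtain
$$\frac{2\mathcal V(f)}{|V^{(k)}|}\le324\,\kappa|V|L^2\,\frac{\mathcal N(f)}{|V^{(k)}|^2}.$$
Equivalently, $\mathcal V(f)\le162\,\kappa kL^2\mathcal N(f)/z_k$. Theorem 3.5 and (1) complete the proof. ∎

### A.6 Theorem 3.9: Mixing time on vertex-transitive graphs

Part (a) is contained in Lemma 3.8.

For part (b), let $b(r)$ be the size of a ball of radius $r$. Every node lies in exactly $z_m$ members of $V^{(m)}$, so $|\mathcal B_m(v)|\ge b(r)z_m/m$. Thus $\eta_r\le k/b(r)\le1/(\Delta k)$, and Theorem 3.6 applies.

For part (c) we use the following consequence of [22, Corollary 2.4], which builds on [5].

> For every $d\ge0$ there are integers $R_0$ and $C$ with the following property. Let $G$ be a connected, locally finite, vertex-transitive graph with $b(R)\le R^d\,b(1)$ for some $R\ge R_0$. Then $\Gamma=\operatorname{Aut}(G)$ has a normal subgroup $H$ such that the $H$-orbits have diameter at most $R$, the group $\Gamma/H$ acts on the set of $H$-orbits with stabilizers of size at most $C$, and $\Gamma/H$ has a nilpotent normal subgroup of step and index at most $C$.

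Take $d=2/\xi$ and $R=\max\{\lceil k^\xi\rceil,R_0\}$. If $b(R)\ge\Delta k^2$, the claim follows from part (b), since $\lambda^{-1}\le|V|^2$.

Otherwise $b(R)\le R^db(1)$, so the quoted result applies, and $|\Gamma/H|\le C|V|$. Let $N_0=\Gamma$. Let $N_1\ge\dots\ge N_J=H$ be the preimages of the terms of the lower central series of the nilpotent subgroup. These are normal in $\Gamma$. We show that they form a $(\rho,C)$-sliding series with
$$\rho=\max\{R,\;2C+4^C(2C+1)\}.$$

The group $N_1$ has at most $C$ orbits and $G$ is connected. So every node is within distance $C$ of every $N_1$-orbit, and $S_0=\Gamma$.

Fix a node $o$. The group $N_1$ is generated by its elements that move $o$ by at most $2C+1$. To see this, follow a path from $o$ to $go$ and approximate each of its nodes by a point of $N_1o$.

For $1\le l<J$, the group $N_l$ is generated by $N_{l+1}$ and the left-normed commutators of weight $l$ in these generators [8, Chapter 10]. Clearly $N_{l+1}\subseteq S_l$. Let $s$ be such a commutator. It has word length at most $4^C$ and commutes with $N_1$ modulo $N_{l+1}$.

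Given a node $v$, choose $g\in N_1$ with $\operatorname{dist}(v,go)\le C$. Write $sg=ngs$ with $n\in N_{l+1}$. Then
$$\operatorname{dist}(sv,nv)\le2C+\operatorname{dist}(ngso,ngo)=2C+\operatorname{dist}(so,o)\le\rho .$$
So $s\in S_l$, as required.

Finally, $\rho=O_\xi(k^\xi)$ and $Ck\le\Delta^{O_\xi(k^\xi)}$. Lemma 3.8 now gives part (c). ∎

### A.7 Corollary 3.10: Mixing time for lattice animals

Consider the torus $(\mathbb Z/2k\mathbb Z)^d$. It has $\Delta=2d$, $D=dk$ and $\gamma\le1$.

A connected set of at most $k+1$ nodes misses a residue in every coordinate. It therefore lifts isomorphically to $\mathbb Z^d$, uniquely up to translation. Conversely, every connected set of this size in $\mathbb Z^d$ projects isomorphically to the torus.

The union of two adjacent states is such a set. Hence the walk on animals is the image of the walk on the torus under the map that forgets position. This map preserves uniformity and cannot increase total variation distance. The claim follows from Theorem 3.9(a). ∎

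### A.8 Theorem 3.11: Lower bound

**The graph.** A *gadget* is built from two complete binary trees of height $h$, the *main tree* and the *shadow tree*. The nodes of the main tree are called *junctions*, and "leaf" always means a leaf of a main tree.

- Replace each edge of the main tree by a *link*, a path with $\ell$ inner nodes.
- Join each junction to the corresponding node of the shadow tree by a *spoke*, a path with $4\ell+1$ inner nodes.
- Attach to each leaf a *brush*, a path of $\ell$ new nodes, each of which carries $2400$ pendant nodes.

A gadget has $g=\Theta(2^h\ell)$ nodes. Let $Q$ be a cube-connected-cycles graph with $q$ nodes, where $2402g^2\le q=O(g^2)$. It is cubic and vertex-transitive, and has diameter $O(\log q)$ [14]. Identify each node of $Q$ with the shadow root of its own gadget, and call the resulting graph $G$.

Then $\Delta=2402$, $D=\Theta(\ell)$ and $|V|=qg$. For large $h$ we have $6|V|\le10^\ell$. The *core* consists of $Q$ and the shadow trees, and has maximum degree $5$.

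The automorphisms of $Q$ extend to $G$, so every orbit has at least $q$ nodes. Each node therefore lies in at most a fraction $m/q$ of the $m$-subgraphs. Thus $G$ is $k$-spread for every $k\le g$.

**Weights.** Give a connected set $x$ the weight $s^{|x|}$, and put
$$\sigma=\sum_{i=0}^{4\ell+1}s^i,\qquad p=s^{\ell+1}\sigma,\qquad \beta=\sum_{i=0}^{\ell}\big(s(1+s)^{2400}\big)^i .$$
Here $\sigma$ is the total weight of the initial segments of the interior of a spoke. Likewise, $\beta$ is the total weight of the subsets of a brush that are connected to its leaf, including the empty set.

At $s=1/100$ we have $(1+s)^{2400}\ge s^{-5}$, so $\beta p^2\ge1$. As $s\to0$, we have $\beta p^2\to0$. We can therefore fix $s\in(0,1/100]$ with $\beta p^2=1$. Let $W=s^{-\ell}/p$. Then $\sigma\le2$, $p\le s^\ell$ and $1\le W\le s^{-2\ell-1}$.

Fix one gadget. Consider the sets that consist of its whole subdivided main tree, an initial segment of the interior of each spoke, and an attached part of each brush. Their total weight is
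$$s^{-\ell}\,p^{2^{h+1}-1}\beta^{2^h}=W .$$
Choose $k$ so that those of size $k$ have total weight at least $W/|V|$. Then $k\le g$ and $k=\Theta(2^h\ell)$.

Let $j=h/2$ and $t=1+4+\dots+4^{j-1}$. Let $S$ be the set of $k$-subgraphs that contain at least $t$ leaves of the fixed gadget. Then
$$|S|s^k\ge W/|V|.\tag{6}$$
By symmetry, $S$ has stationary probability at most $k/q\le1/2$.

The walk can leave $S$ only from a state with exactly $t$ leaves of the fixed gadget. We now bound the total weight of all connected sets $x$ with exactly $t$ such leaves.

**Skeletons.** A link or spoke is *full* if it lies in $x$ together with both of its ends. A *cluster* is a maximal set of junctions of $x$ joined by full links. The *skeleton* of $x$ lists:

- the top junctions of its clusters, say $b$ of them;
- the links from a junction of $x$ to a child that are not full, say $u$ of them;
- its full spokes, say $w$ of them.

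The skeleton determines the clusters. If $b\ge2$, connectivity forces every cluster to have a full spoke. Hence $w\ge b-1$ in all cases.

The number of leaves in a cluster is a power of two, minus one power of two for each of its non-full child links. So $t$ is a sum of at most $b+u$ signed powers of two. Adding or subtracting a power of two flips one block of consecutive bits, which changes the number of bit alternations by at most two. With a leading zero, $t$ has $2j-1$ alternations. Therefore $b+u\ge j$.

**The weight of a skeleton.** Consider a cluster with $v$ junctions, $a$ leaves and $u'$ non-full child links. Counting child links gives $2(v-a)=v-1+u'$, that is, $v=2a-1+u'$.

We account for its junctions, full links and brushes, and for the segments of spokes and non-full links that start at its junctions. These contribute at most
$$s^{-\ell}p^v\beta^a\,2^{u'+1}=2W(2p)^{u'} .$$

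The interior of each full spoke contributes $s^{4\ell+1}$. Every component of $x$ in the core contains the end of a full spoke. At most $25^{m-1}$ connected $m$-node sets of the core contain a given node. So the possible components through a given node, with their spoke segments, have total weight at most $\sum_{m\ge1}25^{m-1}(2s)^m<1$.

Using $w\ge b-1$ and $1\le W\le s^{-2\ell-1}$, the sets with a given skeleton have total weight at most
$$(2W)^b(2s^\ell)^u\,s^{(4\ell+1)w}\le Ws^{-\ell}(2s^\ell)^{b+u+w}.$$

**The bottleneck.** At most $(3|V|)^i$ skeletons have $b+u+w=i$. Also, $6|V|s^\ell\le s^{\ell/2}$. The connected sets with exactly $t$ leaves of the fixed gadget therefore have total weight at most
$$Ws^{-\ell}\sum_{i\ge j}s^{\ell i/2}\le2W\cdot10^{-\ell(j-2)} .$$

By (6), the fraction of states of $S$ from which the walk can leave $S$ is at most $\varphi=2|V|\,10^{-\ell(j-2)}$. The bottleneck-ratio bound [15, Chapter 7] gives
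$$\tau(1/4)\ge\frac1{4\varphi}\ge10^{\ell(j-4)} .$$
Since $D=\Theta(\ell)$ and $\log k=\Theta(j)$, this is $2^{\Omega(D\log k)}$. Corollary 3.7 gives the matching upper bound. ∎
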